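\documentclass{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\chk}{\mathsf{chk}}
\newcommand{\rk}{\mathrm{rk}}

\title{Rational for Two Players, Universal for Three:\\ Memoryless Nash Equilibria in Turn-Based Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which numbers exact memoryless Nash equilibria of probabilistic reachability games require. In two-player turn-based games, rational numbers of polynomial size suffice whenever such an equilibrium exists, even under payoff constraints, and constrained realizability is NP-complete. In three-player turn-based games, every real number field is generated by the unique memoryless equilibrium of some game, and realizability is $\exists\R$-complete. Computing an exact equilibrium of a three-player turn-based stopping game is FIXP-complete, as is the same problem for discounted games with deterministic transitions and any fixed rational discount factor. The results on number fields, constrained realizability and FIXP also hold for two-player concurrent games.
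\end{abstract}

\section{Introduction}\label{sec:intro}

An equilibrium in memoryless strategies is a finite list of probabilities. An algorithm that searches for one must commit to a way of writing these probabilities down, and the right choice depends on the game. For normal-form games, algorithmic game theory has a complete account of this dependence. Two-player games with rational payoffs have rational equilibria of polynomial size. Three-player games can force arbitrary real algebraic numbers~\cite{Bub}, and computing their equilibria exactly is FIXP-complete~\cite{EY}.

Equilibrium analysis instead studies games played on a graph of states, very often turn-based ones. Rajasekaran, Raskin and Vardi~\cite{RRV} recently proposed classifying its realizability problems by the numbers that strategies may use. For reachability goals with payoff constraints, they obtain NP-completeness when probabilities have $\ell$-bit coefficients over $\Q$, or over a radical extension given by its basis. They contrast this with $\exists\R$-completeness over $\R$. In their bounded problems the field and $\ell$ are supplied with the input, so a negative answer may only mean that these were badly chosen. This raises a basic question: for which games can they be chosen without losing anything?

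We answer this question in terms of the number of players and the presence of concurrency. In \emph{two-player turn-based} games, the field $\Q$ and a polynomial $\ell$ lose nothing. This holds for arbitrary reachability goals and payoff constraints, and it makes realizability over $\R$ NP-complete.

Adding either a third player or concurrency removes every such guarantee. Our main result, Theorem~\ref{thm:simulation}, shows that \emph{three-player turn-based} games and \emph{two-player concurrent} games simulate any polynomial variational inequality on the unit cube. The simulation is exact, runs in polynomial time, and uses no payoff constraints. It produces discounted games with deterministic transitions, which we read as reachability games that stop with a fixed probability in each round. For both classes it has three consequences.
\begin{enumerate}
\item Every real number field is generated by the unique memoryless equilibrium of some game. Every nonempty compact real algebraic set defined over $\Q$ is homeomorphic to the set of all memoryless equilibria of some game.
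\item Computing an exact memoryless equilibrium of a stopping or discounted game is FIXP-complete. For turn-based games, the strongest algebraic lower bound we know of was Square-Root-Sum-hardness with four players~\cite{HN}.
\item Realizability with payoff constraints is $\exists\R$-complete. For turn-based games this was known with seven players~\cite{HS}. Three is optimal unless $\mathrm{NP}=\exists\R$.
\end{enumerate}

The main obstacle is that all players move through the same graph. Without payoff constraints, a turn-based game can force randomization only through cycles, since acyclic games are solved by backward induction. An edge added to give one player an incentive also changes the payoffs of the others, and these changes travel around the cycles. Reductions for approximate equilibria can tolerate small side effects, but an exact reduction must cancel them. We do so with a gadget of at most three decision states, which lets one action lead, in effect, to a \emph{different successor for each player}.

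\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Game]
A game $\G$ has a finite set of states $Q$, an initial state $q_0$, and players $1,\dots,m$. At state $q$, Player~$i$ has a finite nonempty action set $A_i(q)$. Each joint action $a$ determines a distribution $\delta(q,a)$ over $Q$, with rational probabilities written in binary. Player~$i$ has a goal $R_i\subseteq Q$ and wants to maximize the probability of visiting it.
\end{definition}

A game is \emph{turn-based} if at each state at most one player, its \emph{owner}, has more than one action. A state is \emph{terminal} if it cannot be left and offers no choices. For $\gamma\in(0,1)$, a game is \emph{$\gamma$-stopping} if all goals consist of terminal states and every $\delta(q,a)$ gives the terminal states probability at least $1-\gamma$. Throughout the paper, $\gamma$ is an arbitrary fixed rational number in $(0,1)$.

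Our lower bounds concern two \emph{formats}: three-player turn-based games and two-player concurrent games, each with at most three actions per player at every state.

\begin{remark}
The model of~\cite{RRV} has one global action set and stores $\delta$ in a compressible table. With at most three players, such a table is polynomially equivalent to an explicit one. Padding our action sets with duplicates therefore transfers all complexity statements to that model. Statements about uniqueness and about the set of equilibria refer to the unpadded game.
\end{remark}

A strategy of Player~$i$ maps each history of states to a distribution over the available actions. It is \emph{memoryless} if it depends only on the current state. For a profile $\pi$, we write $\rho_i(\G,\pi)$ for the probability of visiting $R_i$ from $q_0$. The profile is a \emph{Nash equilibrium} if no player can increase this probability by switching to another strategy, memoryless or not. For memoryless $\pi$, let $\Q(\pi)$ be the field generated by its probabilities.

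\begin{definition}[Realizability over $K$]
Let $K$ be a subfield of $\R$. Given a game $\G$ and closed intervals $C=(C_1,\dots,C_m)$ with rational endpoints, decide whether $\G$ has a memoryless Nash equilibrium $\pi$ with $\Q(\pi)\subseteq K$ that \emph{satisfies} $C$, meaning $\rho_i(\G,\pi)\in C_i$ for all $i$.
\end{definition}

No bound on the number of bits is imposed here. The class $\exists\R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. The class FIXP~\cite{EY} consists of the search problems that reduce to finding a Brouwer fixed point of an algebraic circuit. Its reductions map instances in polynomial time, and recover each coordinate of a solution as a rational affine function of one coordinate of any solution of the new instance.

All of our simulations start from the following form of variational inequality.

\begin{definition}[Box System]
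A box system is a list $F=(F_1,\dots,F_n)$ of polynomials in $\Q[x_1,\dots,x_n]$, written as sums of monomials with exponents in unary. A \emph{solution} is a point $x\in[0,1]^n$ such that, for every $j$,
\[
F_j(x)>0\ \Rightarrow\ x_j=1 \qquad\text{and}\qquad F_j(x)<0\ \Rightarrow\ x_j=0 .
\]
A solution is \emph{interior} if it lies in $(0,1)^n$.
\end{definition}

\section{Prior Work}\label{sec:prior}

For normal-form games, Bubelis~\cite{Bub} showed that three players can simulate any number of players and can force arbitrary algebraic numbers. Datta~\cite{Dat} realized every real algebraic variety as the set of totally mixed equilibria of a three-player game. Etessami and Yannakakis~\cite{EY} proved FIXP-completeness for three players, and Orzech and Rinard~\cite{OR} studied equilibria that cannot be written with radicals. These constructions rely on simultaneous moves.

For turn-based games, Ummels and Wojtczak~\cite{UW} showed that memoryless realizability is NP-hard and expressible in the existential theory of the reals; the upper bound is revisited in~\cite{RRV}. Hansen and S{\o}lvsten~\cite{HS} proved $\exists\R$-hardness with seven players, already for acyclic games. They also removed the payoff constraints by attaching a game with no memoryless equilibrium. Asadi, Brice, Chatterjee and Thejaswini~\cite{ABCT} gave five-player games whose constrained equilibria need doubly exponentially small probabilities.

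Discounted games always have memoryless equilibria~\cite{Fink}, and computing one is in FIXP~\cite{FHHH}. Computing approximate equilibria is PPAD-hard even in turn-based games~\cite{JMS,DGZ}. The work closest to ours is that of Hansen and Nie~\cite{HN} on turn-based discounted games. For two players they obtain rational equilibria and PPAD-completeness. For three players they give games with no rational equilibrium, and for four they prove Square-Root-Sum-hardness. To our knowledge, FIXP-hardness was not known for turn-based games with any number of players, nor for two-player concurrent games. For the latter, Asadi and Chatterjee~\cite{AC} recently showed that zero-sum values express all real algebraic numbers, using action sets that grow with the degree.

We reuse several ideas. Lemma~\ref{lem:certificate} is a version of the encoding in~\cite{UW}. Fixing one player's probability through another player's indifference, as in Observation~\ref{obs:pin}, is a standard normal-form device~\cite{Bub,DGP}. The new ingredient is Lemma~\ref{lem:decouple}, which makes this device work exactly on a shared graph.

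\section{General Constructions and Techniques}\label{sec:constructions}

We first record a characterization of memoryless equilibria. We then build the simulation in three steps, working backwards from the target.
\begin{enumerate}
\item A discounted game $\D$ is encoded as a $\gamma$-stopping reachability game $\G(\D)$.
\item A \emph{split game} $\Sp$, in which each player has a private successor function, is encoded as a discounted game $\D(\Sp)$.
\item A box system $F$ is encoded as a split game $\Sp(F)$.
\end{enumerate}

\subsection{Certificates for Memoryless Equilibria}

Fix a game and a memoryless profile $\pi$. Let $P_i(q)$ be the probability of visiting $R_i$ from $q$ under $\pi$. Let $P_i^*(q)$ be its maximum over the strategies of Player~$i$, which is attained~\cite{Put}. In the terminology of~\cite{RRV}, these are the compliance and deviation probabilities.

Let $L_i$ be the set of states outside $R_i$ that are visited with positive probability before any visit to $R_i$, and let $Z_i=\{q\in L_i : P_i(q)=0\}$. Both sets depend only on the supports of $\pi$. For $w_i\in\R^Q$ and $a\in A_i(q)$, write $w_i(q,a)$ for the expectation of $w_i$ at the next state when Player~$i$ plays $a$ and the others follow $\pi$.

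\begin{lemma}\label{lem:certificate}
If $\pi$ is a Nash equilibrium, then $P_i=P_i^*$ on $L_i$. Moreover, $\pi$ is a Nash equilibrium satisfying $C$ if and only if for each $i$ there is a nonnegative $w_i\in\R^Q$ such that
\begin{enumerate}
\item[(a)] $w_i=1$ on $R_i$, $w_i=0$ on $Z_i$, and $w_i(q_0)\in C_i$;
\item[(b)] $w_i(q)\ge w_i(q,a)$ for all $q\notin R_i$ and $a\in A_i(q)$, with equality if $q\in L_i$ and $\pi_i(q)(a)>0$.
\end{enumerate}
In that case one may take $w_i=P_i^*$.
\end{lemma}

\begin{proof}
If $P_i(q)<P_i^*(q)$ for some $q\in L_i$, then Player~$i$ gains by following $\pi_i$ until $q$ is visited and playing optimally afterwards. This proves the first claim.

Let $\pi$ be an equilibrium satisfying $C$. Then $w_i=P_i^*$ satisfies (a) by the first claim, and the inequalities in (b) by optimality. For $q\in L_i$, all successors of $q$ under $\pi$ lie in $L_i\cup R_i$, where $w_i=P_i$. Hence $w_i(q)$ is the $\pi_i(q)$-average of the numbers $w_i(q,a)\le w_i(q)$, which gives the equalities.

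Conversely, assume (a) and (b). Under any deviation of Player~$i$, the process $w_i$ stopped at $R_i$ is a nonnegative supermartingale, so $P_i^*(q_0)\le w_i(q_0)$. Under $\pi$, the play almost surely enters $R_i\cup Z_i$, and $w_i$ is a bounded martingale until then. So $P_i(q_0)=w_i(q_0)$.
\end{proof}

\subsection{The Reachability Game $\G(\D)$}

\begin{definition}[Discounted Game]
A discounted game $\D$ has a finite state set $S$ and action sets as above. Each state $s$ and joint action $a$ have a reward vector $r(s,a)\in\Q^m$ and a single successor $t(s,a)\in S$. The \emph{values} of a memoryless profile $\pi$ are the unique vectors $v(s)\in\R^m$ with
\[
v(s)=\E_{a\sim\pi(s)}\big[r(s,a)+\gamma\, v(t(s,a))\big].
\]
The \emph{local game} at $s$ is the normal-form game with payoffs $r(s,a)+\gamma v(t(s,a))$. We call $\pi$ an \emph{equilibrium} of $\D$ if $\pi(s)$ is a Nash equilibrium of the local game at every $s$.
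\end{definition}

Transitions are thus deterministic. By the Bellman optimality conditions~\cite{Put}, $\pi$ is an equilibrium exactly when every $\pi_i$ is a best response from every state.

Let $B>0$ be a rational bound on the absolute values of the rewards. The game $\G(\D)$ has the states of $\D$, an initial state $q_0$, and a terminal state $z_W$ for each set $W$ of players. The goals are $R_i=\{z_W : i\in W\}$. From $s$ under $a$, the play moves to $t(s,a)$ with probability $\gamma$. Otherwise it moves to $z_W$, where $W$ contains each $i$ independently with probability $(r_i(s,a)+B)/(2B)$. From $q_0$ it moves to a uniformly random state of $S$ with probability $\gamma$, and otherwise to $z_\emptyset$. Summing over the stopping time gives
\begin{equation}\label{eq:affine}
P_i(s)=\frac12+\frac{1-\gamma}{2B}\,v_i(s)\qquad(s\in S).
\end{equation}
Every state of $S$ belongs to every $L_i$. By Lemma~\ref{lem:certificate}, a memoryless Nash equilibrium is therefore optimal for each player from each state of $S$. The converse is immediate, and we obtain the following.

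\begin{lemma}\label{lem:reach}
The game $\G(\D)$ is $\gamma$-stopping, and its memoryless Nash equilibria are exactly the equilibria of $\D$.
\end{lemma}

\subsection{The Discounted Game $\D(\Sp)$}

\begin{definition}[Split Game]
A split game $\Sp$ has a finite set $N$ of nodes with action sets, and a sink $\bot$. Each node $s$, joint action $a$ and player $i$ have a reward $\tau_i(s,a)\in\Q$ and a successor $t_i(s,a)\in N\cup\{\bot\}$. For each $i$, the graph of the edges $s\to t_i(s,a)$ must be acyclic. The values of a memoryless profile $\sigma$ are given by $u_i(\bot)=0$ and
\[
u_i(s)=\E_{a\sim\sigma(s)}\big[\tau_i(s,a)+u_i(t_i(s,a))\big].
\]
The expression in brackets is the \emph{entry} of Player~$i$ for $a$ at $s$. We call $\sigma$ an \emph{equilibrium} if, at every node $s$, $\sigma(s)$ is a Nash equilibrium of the local game formed by these entries.
\end{definition}

Each player sees an acyclic graph, but the union of these graphs may have cycles. Let $m\in\{2,3\}$. For each $i$, choose ranks $\rk_i:N\cup\{\bot\}\to\{0,\dots,|N|\}$ that strictly decrease along the edges of Player~$i$, with $\rk_i(\bot)=0$. Let $\theta$ be the largest power of $\gamma$ with $\theta\le 1/50$. Let $\lambda$ be the largest power of $\theta$ with $\lambda\max(1,|\tau|)\le\theta^3$ for all rewards $\tau$ of $\Sp$.

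In $\D(\Sp)$, an action with reward $r$, target $t$ and \emph{weight} $\gamma^k$ pays $r$ and leads to $t$ through $k-1$ fresh states with no choices and no rewards. It is therefore worth $r+\gamma^k v(t)$. The sink $\bot$ loops with reward $0$.

The game $\D(\Sp)$ contains all nodes of $\Sp$, with the same actions. For each node $s$ and joint action $a$, it also contains a gadget with fresh states $c,d_1,\dots,d_{m-1}$. Within this gadget, put
\[
t_i=t_i(s,a),\qquad b_i=\frac{\lambda^{\rk_i(s)}\,\tau_i(s,a)}{\theta},\qquad \mu_i=\frac{\lambda^{\rk_i(s)-\rk_i(t_i)}}{\theta}.
\]
Then $|b_i|\le\theta^2$, and $\mu_i\le\theta^2$ is a power of $\gamma$. Let $e_i$ be the $i$-th unit vector of $\R^m$, and let $e=e_1+\dots+e_{m-1}$. The actions are as follows, where $1\le i<m$.
\[
\begin{array}{c|c|c|c|c|c}
\text{state}&\text{owner}&\text{action}&\text{reward}&\text{target}&\text{weight}\\\hline
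s&\text{as in }\Sp&a&0&c&\theta\\\hline
c&m&0&-e+b_m e_m&t_m&\mu_m\\
c&m&i&-e+m\,e_i&d_i&\theta\\\hline
d_i&i&\mathsf{up}&e_m+\theta b_i e_i&t_i&\theta\mu_i\\
d_i&i&\mathsf{down}&-e_m&c&\theta
\end{array}
\]
All exponents are polynomially bounded, so $\D(\Sp)$ is computable in polynomial time. It is turn-based if $\Sp$ is.

The purpose of the gadget is to force $v_i(c)$ to equal
\[
T_i=b_i+\mu_i v_i(t_i)\qquad\text{for every } i\le m .
\]
Player~$m$ controls the other players' values at $c$ by mixing. At $d_i$, Player~$i$ compares $v_i(c)$ with $T_i$, and the resulting choice rewards or penalizes Player~$m$ for using action~$i$.

\begin{lemma}\label{lem:decouple}
Restriction to $N$ is a bijection from the equilibria $\pi$ of $\D(\Sp)$ to the equilibria $\sigma$ of $\Sp$. Corresponding equilibria satisfy $\Q(\pi)=\Q(\sigma)$ and
\begin{equation}\label{eq:scale}
v_i(t)=\lambda^{\rk_i(t)}u_i(t)\qquad\text{for all } t\in N\cup\{\bot\}.
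\end{equation}
Under every profile, all values in $\D(\Sp)$ lie in $[-3,3]$.
\end{lemma}

\begin{proof}
Rewards are at most $2$ in absolute value and weights are at most $\theta$. So values are bounded by $2/(1-\theta)\le3$, and $|T_i|\le 4\theta^2<\theta/2$. We use three facts about a gadget.
\begin{enumerate}
\item[(i)] At $d_i$, Player~$i$ gets $\theta T_i$ from $\mathsf{up}$ and $\theta v_i(c)$ from $\mathsf{down}$. Player~$m$ gets at least $1/2$ from $\mathsf{up}$ and at most $-1/2$ from $\mathsf{down}$.
\item[(ii)] At $c$, Player~$m$ gets $T_m$ from action $0$ and $\theta v_m(d_i)$ from action $i$.
\item[(iii)] Let $p_0,\dots,p_{m-1}$ be the probabilities at $c$. Put $\xi_0=\mu_m v(t_m)$ and $\xi_k=\theta v(d_k)$ for $1\le k<m$. These vectors have coordinates of absolute value at most $3\theta$, and
\begin{equation}\label{eq:c}
v_i(c)=m p_i-1+\sum_{k=0}^{m-1}p_k\,\xi_{k,i}\qquad(1\le i<m).
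\end{equation}
\end{enumerate}
Note that $3\theta+4\theta^2<0.1$.

\emph{Restricting an equilibrium.} Let $\pi$ be an equilibrium of $\D(\Sp)$, and fix a gadget. Suppose that $v_i(c)>T_i$ for some $i<m$. By (i), Player~$i$ plays $\mathsf{down}$. By (ii), action $i$ gives Player~$m$ at most $-\theta/2<T_m$, so $p_i=0$. Then~\eqref{eq:c} gives $v_i(c)\le-1+3\theta<T_i$, a contradiction.

Hence $v_i(c)\le T_i$ for all $i<m$, and~\eqref{eq:c} gives $mp_i\le1.1$. Therefore $p_0\ge 1-1.1(m-1)/m>0$. So action $0$ is optimal for Player~$m$, and $v_m(c)=T_m$. If $v_i(c)<T_i$ for some $i<m$, then Player~$i$ plays $\mathsf{up}$ and action $i$ gives Player~$m$ at least $\theta/2>T_m$. This contradicts the optimality of action $0$. We conclude that $v_i(c)=T_i$ for all $i\le m$. Equation~\eqref{eq:c} now also gives $mp_i\ge0.9$ for $1\le i<m$, so every action at $c$ has positive probability.

In the local game at a node $s$, Player~$i$ thus receives $\theta T_i$ for the joint action $a$. If~\eqref{eq:scale} holds at $t_i$, then
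\begin{equation}\label{eq:entry}
\theta T_i=\lambda^{\rk_i(s)}\big(\tau_i(s,a)+u_i(t_i)\big).
\end{equation}
Induction on $\rk_i$ proves~\eqref{eq:scale}. By~\eqref{eq:entry}, the local games of $\D(\Sp)$ and $\Sp$ at $s$ differ by a positive factor for each player. So the restriction of $\pi$ is an equilibrium of $\Sp$.

\emph{Extending an equilibrium.} Let $\sigma$ be an equilibrium of $\Sp$. We determine probabilities and candidate values in an order that leaves no freedom. By the first part, any extension has the values~\eqref{eq:scale} at the nodes and $v_i(c)=T_i$ in each gadget. Adopt these values. They lie in $\Q(\sigma)$. By~\eqref{eq:entry} and induction on rank they lie in $[-3,3]$, so the estimates above apply.

The payoff vectors of $\mathsf{up}$ and $\mathsf{down}$ at $d_i$ are now known, and Player~$i$ is indifferent between them. All actions at $c$ must be used, so (ii) requires $v_m(d_i)=T_m/\theta$. Since $|T_m/\theta|<1/2$, fact (i) shows that exactly one mixture at $d_i$ achieves this. That mixture lies in $\Q(\sigma)$. It determines $v(d_i)\in[-3,3]^m$, and hence the vectors $\xi_k$.

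It remains to solve~\eqref{eq:c} with $v_i(c)=T_i$. Its solutions are the fixed points of the affine map $p\mapsto p'$ given by
\[
p_i'=\frac1m\Big(1+T_i-\sum_k p_k\xi_{k,i}\Big)\quad(1\le i<m),\qquad p_0'=1-\sum_{i\ge1}p_i' .
\]
This map sends distributions to distributions, because $0.9\le mp_i'\le1.1$. In the coordinates $p_1,\dots,p_{m-1}$ it contracts the maximum norm by a factor of at most $6\theta$. So it has a unique fixed point, which solves a nonsingular linear system over $\Q(\sigma)$.

The candidate values satisfy the value equations of the profile just constructed, so they are its values. The owners of $c$ and $d_i$ are indifferent among their actions, and~\eqref{eq:entry} gives the equilibrium condition at the nodes. Thus the extension exists, is unique, and generates the field $\Q(\sigma)$.
\end{proof}

\subsection{The Split Game $\Sp(F)$}

We now encode a box system $F$, using $m=3$ for the turn-based format and $m=2$ for the concurrent one. We describe nodes by their entries. Every entry of Player~$i$ must be a constant, or a constant plus one value $u_i(t)$. Entries that we do not mention are $0$.

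\begin{observation}\label{obs:pin}
Let $z\in[0,1]$. Two players, each facing a binary choice, play their first actions with probabilities $p$ and $p'$. Suppose that the advantage of the first action over the second is a positive multiple of $p'-\frac12$ for the player choosing $p$, and a positive multiple of $z-p$ for the player choosing $p'$. Then mutual best responses have $p=z$. The pair $(z,\frac12)$ consists of mutual best responses, and it is the only such pair if $0<z<1$.
\end{observation}

\begin{proof}
If $p<z$, then $p'=1$ and so $p=1$, which is impossible. The case $p>z$ is symmetric. Both players are indifferent at $(z,\frac12)$, and $0<p<1$ requires $p'=\frac12$.
\end{proof}

For each variable there is a node $\var_j$, owned by Player~$m$, with two actions. Let $x_j$ be the probability of the first. Every player $i<m$ has entries $1$ and $0$ there, so $u_i(\var_j)=x_j$. The entries of Player~$m$ are given below.

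Call $u_1(t)$ the \emph{output} of a node $t$. We start with the nodes $\var_j$ and two choiceless nodes with outputs $0$ and $1$. From nodes with outputs $y,y'\in[0,1]$, we build two kinds of gate. An \emph{average gate} has output $\omega y+(1-\omega)y'$ for a given rational $\omega\in(0,1)$. A \emph{product gate} has output $x_jy/2$.

\paragraph{Three players, turn-based.} Let $z$ be either the constant $\omega$ or the value $u_2(\var_j)=x_j$. Add a node $g$ owned by Player~3 and a node $h$ owned by Player~2, with the following entries.
\[
\begin{array}{c|c|c}
&\text{first action}&\text{second action}\\\hline
g&(y,\ 1,\ u_3(h))&(y',\ 0,\ \tfrac12)\\
h&(0,\ z,\ 1)&(0,\ u_2(g),\ 0)
\end{array}
\]
Let $p$ and $p'$ be the probabilities of the first actions at $g$ and $h$. Then $u_2(g)=p$ and $u_3(h)=p'$, so Observation~\ref{obs:pin} applies. In equilibrium, $g$ has output $zy+(1-z)y'$. Taking $z=\omega$ gives an average gate. Taking $z=x_j$ and $y'=0$, and then averaging with $0$, gives a product gate.

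\paragraph{Two players, concurrent.} Each gate is a node at which Player~1 picks a row and Player~2 picks a column. Let $p'$ be the probability of the top row and $p$ that of the left column. The entries of Player~2 form the identity matrix, so the advantage of the left column is $2(p'-\frac12)$. The entries of Player~1 are
\[
\text{average: }\begin{pmatrix}y-2(1-\omega)&y+2(1-\omega)\\ y'+2\omega&y'-2\omega\end{pmatrix},
\qquad
\text{product: }\begin{pmatrix}\frac{y+x_j}{2}-\frac12&\frac{x_j}{2}\\[2pt] \frac y2&0\end{pmatrix}.
\]
In the second matrix, $(y+x_j)/2$, $x_j/2$ and $y/2$ are outputs of average gates.

In the average gate, the top row has advantage $4(z-p)$, where $z=\frac12+\frac{y-y'}4\in(0,1)$. By Observation~\ref{obs:pin}, the two rows have equal payoffs in equilibrium. Combining them with weights $\omega$ and $1-\omega$ shows that this payoff is $\omega y+(1-\omega)y'$. In the product gate, the bottom row pays $py/2$ and the top row has advantage $(x_j-p)/2$. So $p=x_j$, and the output is $x_jy/2$.

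\paragraph{Closing the cycle.} For a monomial $M$ of degree $d$, a chain of $d$ product gates has output $2^{-d}M$. Write $F_j=F_j^+-F_j^-$ by separating the positive and negative terms. Choose an integer $H$ greater than $2^{\deg F_j}$ times the sum of the absolute coefficients of $F_j$, for every $j$. Then $F_j^\pm/H$ is a convex combination of $0$ and such scaled monomials. It is therefore the output of a chain of average gates.

Add a node $\chk_j$, owned by Player~1, with two actions. The entries of Player~1 are the outputs of the nodes for $F_j^+/H$ and $F_j^-/H$, and those of Player~$m$ are $1$ and $0$. Finally, at $\var_j$, give Player~$m$ the entries $u_m(\chk_j)$ and $\frac12$.

This completes $\Sp(F)$, and each player's graph is acyclic. The edges of Player~1 lead to earlier nodes of the construction. The edges of any other player lead to nodes where that player's entries are constants. Write $\D(F)$ for $\D(\Sp(F))$, and write $x(\pi)$ for the vector of probabilities $x_j$ under $\pi$.

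\begin{theorem}[Simulation]\label{thm:simulation}
Fix a rational $\gamma\in(0,1)$ and either format. From a box system $F$, one can compute in polynomial time a discounted game $\D(F)$ of that format, with deterministic transitions, and rationals $\kappa_j>0$ such that the following hold.
\begin{enumerate}
\item For every equilibrium $\pi$, the point $x(\pi)$ is a solution of $F$, and $v_1(\var_j)=\kappa_jx_j(\pi)$. All values lie in $[-3,3]$.
\item Every solution $x$ of $F$ equals $x(\pi)$ for some equilibrium $\pi$ with $\Q(\pi)=\Q(x_1,\dots,x_n)$.
\item If $x$ is an interior solution, then exactly one equilibrium has $x(\pi)=x$.
\end{enumerate}
These equilibria are exactly the memoryless Nash equilibria of the $\gamma$-stopping game $\G(\D(F))$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:reach} and~\ref{lem:decouple}, it suffices to argue in $\Sp(F)$ and take $\kappa_j=\lambda^{\rk_1(\var_j)}$. Let $x_j'$ be the probability of the first action at $\chk_j$. By induction along the construction, if the equilibrium conditions hold at the nodes of all gates, then every gate has its intended output. The advantage of the first action is then $F_j(x)/H$ at $\chk_j$, and $x_j'-\frac12$ at $\var_j$.

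In an equilibrium, $F_j(x)>0$ therefore implies $x'_j=1$ and then $x_j=1$. Likewise $F_j(x)<0$ implies $x_j=0$. This proves (1).

Given a solution $x$, play it at the nodes $\var_j$, and use the pair $(z,\frac12)$ of Observation~\ref{obs:pin} in each gate. Set $x_j'$ to $1$, $0$ or $\frac12$ according as $F_j(x)$ is positive, negative or zero. This is an equilibrium with probabilities in $\Q(x_1,\dots,x_n)$, which proves (2).

If $x$ is interior, then every $z$ lies in $(0,1)$, so the probabilities in the gates are forced. Indifference at $\var_j$ forces $x'_j=\frac12$. This proves (3).
\end{proof}

\section{Equilibria in $\Q$}\label{sec:Q}

In the turn-based gates above, a single probability matters to two players other than the one who chooses it. One of them fixes it, and the other has a value multiplied by it. With only two players this cannot happen, and the probabilities can be eliminated. Hansen and Nie~\cite{HN} proved rationality for discounted games without constraints. The next theorem needs no stopping assumption and allows arbitrary goals and constraints.

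\begin{theorem}\label{thm:two}
If a two-player turn-based game has a memoryless Nash equilibrium satisfying $C$, then it has one with the same supports whose probabilities are rationals of size polynomial in the input. For these games, realizability is the same problem over every subfield of $\R$, and it is NP-complete.
\end{theorem}

\begin{proof}
Assign the choiceless states to Player~1, so that every state has an owner. Let $\pi$ be the equilibrium, and fix its supports, and hence the sets $L_i$ and $Z_i$. Take $w_i=P_i^*$ in Lemma~\ref{lem:certificate}. Condition (a) is linear in $w_i$ and does not involve the probabilities of $\pi$. The same is true of condition (b) at the states owned by Player~$i$.

Now let $q\notin R_i$ be owned by the other player. For each action $a$ in the owner's support at $q$, define the linear form
\[
\Delta_{q,a}(w_i)=\sum_{q'}\delta(q,a)(q')\,w_i(q')-w_i(q).
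\]
The Bellman equation for $P_i^*$ says that the $\pi(q)$-average of these numbers is $0$. So either they all vanish, or both signs occur among them. Record the sign of each one.

The conditions of the first paragraph and the recorded signs form a feasible system of linear equations and weak and strict linear inequalities in $(w_1,w_2)$. Its coefficients are rational. Hence it has a rational solution $(w_1',w_2')$ of polynomial size~\cite[Chapter~10]{Sch}; strict inequalities are handled by maximizing a common slack bounded by $1$.

At a state $q$ as above, let $n_+$ and $n_-$ count the positive and negative numbers $\Delta=\Delta_{q,a}(w_i')$. Give action $a$ the weight $1/(n_+\Delta)$ if $\Delta>0$, the weight $1/(n_-|\Delta|)$ if $\Delta<0$, and the weight $1$ otherwise. Since $n_+$ and $n_-$ are both zero or both positive, normalizing gives a distribution under which $\Delta$ has mean $0$. So (b) holds with equality for Player~$i$ at $q$. At states that lie in the non-owner's goal, play uniformly on the old support.

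The new profile has the old supports and polynomial size. By Lemma~\ref{lem:certificate}, it is an equilibrium satisfying $C$. The profile and $(w_1',w_2')$ can be checked in polynomial time, which gives membership in NP.

NP-hardness is known~\cite{LRTZ,UW}; we include a short reduction from Partition in the style of~\cite{LRTZ}. Given positive integers $n_1,\dots,n_k$, the game starts by moving to copy $j$ of a subgame with probability proportional to $n_j$. There, Player~2 either stops with expected payoffs $(\frac12,\frac12)$ or passes. After a pass, Player~1 chooses between $(0,1)$ and $(0,0)$. We require the payoffs $(\frac14,\frac34)$. They sum to $1$, so $(0,0)$ must have probability $0$. If Player~2 passes with positive probability in some copy, then passing is strictly better there and has probability $1$. Each copy thus yields $(\frac12,\frac12)$ or $(0,1)$, and both are equilibrium outcomes. The constraints can be met exactly when some set of copies has half the total weight.
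\end{proof}

\section{Equilibria in $\Q(\alpha)$}\label{sec:fields}

Let $\alpha$ be a real algebraic number with minimal polynomial $f$. Choose rationals $a<\alpha<b$ such that $\alpha$ is the only root of $f$ in $[a,b]$. The root is simple, so after replacing $f$ by $-f$ if necessary we have $f(a)>0>f(b)$. Consider the one-variable box system
\[
F_\alpha(y)=f\big(a+(b-a)y\big).
\]
Since $F_\alpha(0)>0>F_\alpha(1)$, every solution is a root of $F_\alpha$. The only solution is therefore $y=(\alpha-a)/(b-a)$. It is interior, and it generates $\Q(\alpha)$. Every real number field has the form $\Q(\alpha)$, so Theorem~\ref{thm:simulation} gives the following.

\begin{theorem}\label{thm:fields}
For every number field $K\subseteq\R$ and either format, there is a $\gamma$-stopping game with exactly one memoryless Nash equilibrium $\pi$, and this equilibrium has $\Q(\pi)=K$.
\end{theorem}

\begin{example}\label{ex:radicals}
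The polynomial $x^5-4x+2$ is irreducible and has exactly three real roots, so its Galois group is $S_5$. It yields a three-player turn-based game whose only memoryless equilibrium cannot be written with radicals.

Even when radicals suffice, a basis may be too large to list. The box system $F_1=\frac12-x_1^2$, $F_j=x_{j-1}-x_j^2$ for $2\le j\le n$ has the unique solution $x_j=2^{-1/2^j}$. It yields a game of size polynomial in $n$ whose only memoryless equilibrium generates a field of degree $2^n$.
\end{example}

The simulation also controls the shape of the whole set of equilibria.

\begin{theorem}\label{thm:shapes}
Let $V$ be a nonempty compact real algebraic set defined over $\Q$. In either format, there is a $\gamma$-stopping game whose set of memoryless Nash equilibria is homeomorphic to $V$.
\end{theorem}

\begin{proof}
After a rational affine change of coordinates, $V\subseteq(0,1)^n$. By summing squares, $V$ is the zero set of a polynomial $f\ge0$ with rational coefficients. Since the real algebraic numbers form a real closed field, $V$ contains a point $\alpha$ with algebraic coordinates. For each $j$, introduce a variable $y_j$ with the polynomial $F_{\alpha_j}(y_j)$. In every solution, $y_j$ takes one fixed interior value, at which a rational affine function $\ell_j(y_j)$ equals $\alpha_j$. Give the variable $x_j$ the polynomial $f(x)(\ell_j(y_j)-x_j)$.

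Every $x\in V$ then extends to exactly one solution, and that solution is interior. In a solution with $f(x)>0$, the inequality $x_j<\alpha_j$ would force $x_j=1$, and $x_j>\alpha_j$ would force $x_j=0$. Both are impossible, so $x=\alpha$, contradicting $f(x)>0$. By Theorem~\ref{thm:simulation}, projection to the coordinates $x_j$ is thus a continuous bijection from the equilibria to $V$. The set of equilibria is compact, because discounted values are continuous in the profile. So the bijection is a homeomorphism.
\end{proof}

\section{Equilibria in $\R$}\label{sec:R}

\subsection{Computing an Equilibrium}

We use two known results. Computing a Nash equilibrium of a three-player normal-form game is FIXP-complete~\cite{EY}. Computing a memoryless profile that is a Nash equilibrium from every state of a discounted stochastic game is in FIXP~\cite{FHHH}.

\begin{theorem}\label{thm:fixp}
For every fixed rational $\gamma\in(0,1)$ and either format, the following problems are FIXP-complete: computing a memoryless Nash equilibrium of a $\gamma$-stopping reachability game, and computing an equilibrium of a $\gamma$-discounted game with deterministic transitions.
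\end{theorem}

\begin{proof}
A $\gamma$-stopping game can be read as a discounted stochastic game. The reward of Player~$i$ is the probability of entering $R_i$ in the current round. The transition probabilities between non-terminal states are divided by $\gamma$, and the missing mass goes to a sink. Both problems are therefore in FIXP.

For hardness, take a three-player normal-form game. Let $U_{i,a}(x)$ be the bilinear polynomial giving the payoff of action $a$ for Player~$i$, in terms of the probabilities $x_{k,b}$ of the other players. Choose a rational $\eta>0$ such that $U'_{i,a}=\frac12+\eta U_{i,a}$ lies in $(0,1)$ on the whole unit cube. Form a box system with variables $x_{i,a}$ and $y_i$, whose polynomials are
\[
U'_{i,a}(x)-y_i\quad\text{for } x_{i,a},\qquad\qquad \sum_a x_{i,a}-1\quad\text{for } y_i .
\]
Consider a solution. If $\sum_a x_{i,a}>1$, then $y_i=1$, and so every $x_{i,a}$ is $0$. If $\sum_a x_{i,a}<1$, then $y_i=0$, and so every $x_{i,a}$ is $1$. Both are contradictions, so each $(x_{i,a})_a$ is a distribution. If $x_{i,a}>0$ and $b\ne a$, then $x_{i,b}<1$, and hence $U'_{i,b}(x)\le y_i\le U'_{i,a}(x)$. Thus $x$ is a Nash equilibrium.

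By Theorem~\ref{thm:simulation}, every equilibrium of the simulating game contains, among its coordinates, a Nash equilibrium of the normal-form game.
\end{proof}

\subsection{Realizability}

Deciding whether a system of quadratic equations with rational coefficients has a zero in $[0,1]^n$ is $\exists\R$-complete; this follows by rescaling the problem ETR-INV of~\cite{AAM}. Our reduction from this problem works over all fields at once.

\begin{theorem}\label{thm:etr}
Fix either format. From a system of quadratic equations over $\Q$, one can compute in polynomial time a $\gamma$-stopping game and a lower bound on the payoff of Player~2 with the following property. For every subfield $K\subseteq\R$, the instance is realizable over $K$ if and only if the system has a zero in $(K\cap[0,1])^n$. In particular, realizability over $\R$ is $\exists\R$-complete for three-player turn-based games and for two-player concurrent games.
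\end{theorem}

\begin{proof}
Membership in $\exists\R$ is known~\cite{UW,RRV}. It also follows by guessing the supports and applying Lemma~\ref{lem:certificate}.

Let $f(x_1,\dots,x_n)$ be the sum of the squares of the given polynomials. Form the box system in $x_0,\dots,x_n$ with $F_0=f$ and $F_j=0$ for $j\ge1$. Its solutions are the points of the cube with $f=0$ or $x_0=1$. Let $S$ be the state set of $\D(F)$. Add a state $o$, owned by Player~1, with no incoming edges and two actions. Action $\mathsf{no}$ has reward $0$ and successor $\var_0$. Action $\mathsf{yes}$ has reward $\frac12\gamma\kappa_0e_1+(6|S|+4)e_2$ and successor $\bot$. Call the result $\D'$.

The equilibria of $\D'$ are the equilibria of $\D(F)$ together with a best response at $o$, where the advantage of $\mathsf{yes}$ is $\gamma\kappa_0(\frac12-x_0)$. By~\eqref{eq:affine}, the condition
\[
\sum_{s\in S\cup\{o\}}v_2(s)\ \ge\ 3|S|+4
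\]
is a rational lower bound on the payoff of Player~2 in $\G(\D')$. Since the values on $S$ lie in $[-3,3]$, it holds if $\mathsf{yes}$ is played surely and fails if $\mathsf{no}$ is played surely.

An equilibrium over $K$ that meets the bound plays $\mathsf{yes}$ with positive probability. So $x_0\le\frac12$, and $(x_1,\dots,x_n)\in K^n$ is a zero of $f$. Conversely, a zero in $(K\cap[0,1])^n$ gives a solution with $x_0=0$. Theorem~\ref{thm:simulation}(2) lifts it to an equilibrium over $K$, which we extend by playing $\mathsf{yes}$.
\end{proof}

Outside stopping games, the constraint can be dropped by the method of~\cite{HS}. We use a three-player turn-based game $G_3$ whose goals consist of terminal states and which has no memoryless Nash equilibrium; see~\cite{KFSV} and~\cite[Proposition~3.13]{Umm}.

\begin{theorem}\label{thm:unconstrained}
Deciding whether a three-player turn-based reachability game has any memoryless Nash equilibrium is $\exists\R$-complete.
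\end{theorem}

\begin{proof}
Only hardness remains. Start from $\G(\D')$. When $x_0\in\{0,1\}$, the two actions at $o$ give Player~1 winning probabilities that differ by $\zeta=(1-\gamma)\gamma\kappa_0/(4B)$. Modify $\mathsf{no}$ so that it leads to the initial state of $G_3$ with probability $\zeta/2$, and behaves as before otherwise. This changes its worth by at most $\zeta/2$, whatever is played in $G_3$.

If $f$ has a zero in the cube, take the equilibrium with $x_0=0$ and $\mathsf{yes}$, and extend it arbitrarily to $G_3$. Only Player~1 can cause $G_3$ to be entered, and $\mathsf{no}$ is still worse than $\mathsf{yes}$. So this is a Nash equilibrium.

Suppose $f$ has no such zero, and let $\pi$ be a memoryless Nash equilibrium. By Lemma~\ref{lem:certificate}, it is optimal from every state of $S\cup\{o\}$. Hence $x_0=1$ and $\mathsf{no}$ is played. Then $G_3$ is entered with positive probability. By the same lemma, $\pi$ restricts to a memoryless Nash equilibrium of $G_3$, a contradiction.
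\end{proof}

\begin{remark}
The seven-player games of~\cite{HS} are acyclic, while ours have cycles. For memoryless realizability with constraints, three players also suffice in acyclic turn-based games, by a direct argument.

Player~3 owns states $a_j$, $b_k$ and $g_{jk}$, from which that player never wins. Listing the payoffs of Players~1 and~2, state $a_j$ chooses between $(1,1)$ and $(0,0)$, state $b_k$ between $(1,1)$ and $(0,1)$, and state $g_{jk}$ between moving to $b_k$ and $(0,0)$. Put $x_j=P_1(a_j)$. The equations $P_1(b_k)=P_1(a_k)$ and $P_2(g_{jk})=P_2(a_j)$ say that $b_k$ and $g_{jk}$ use the probabilities $x_k$ and $x_j$, and then $P_1(g_{jk})=x_jx_k$. A quadratic system thus becomes a list of affine inequalities, each involving only $P_1$ or only $P_2$. After scaling, each says that one player weakly prefers one distribution over states to another.

For each inequality, give that player a state with two actions. With probability $\frac12$ each action leads to the corresponding distribution. Otherwise the game ends, with Player~3 alone winning after the first action and nobody winning after the second. The initial state picks one of these states uniformly. Player~3 gets $\frac12$ exactly when all first actions are played, and this is an equilibrium exactly when all inequalities hold.
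\end{remark}

\section{Discussion}\label{sec:discussion}

These results locate the limits of the numerical approach of~\cite{RRV}. For two-player turn-based games, its algorithm over $\Q$ is complete once $\ell$ is a suitable polynomial in the input size. For either larger format, Example~\ref{ex:radicals} shows that radical extensions may miss the only equilibrium, and that a suitable extension may need an exponentially large basis. By Theorem~\ref{thm:etr}, fixing a field and dropping the bit bound gives a problem at least as hard as finding points of a bounded variety over that field.

The boundary concerns exact equilibria. Approximate equilibria of discounted turn-based games are PPAD-complete to compute both with two players and with more~\cite{JMS,DGZ,HN}, so approximation does not detect the third player. We make no claim about $\varepsilon$-realizability. In particular, the proof of Theorem~\ref{thm:two} does not extend to it, because the owner of a state need no longer be indifferent among the actions used there. Our reductions also use rewards with polynomially many bits. We do not know whether Theorem~\ref{thm:fixp} holds when all rewards are $0$ or $1$.

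\section{Conclusion}\label{sec:conc}

We classified reachability games, by number of players and concurrency, according to the numbers that their memoryless Nash equilibria require. Two-player turn-based games need only short rational numbers. Three-player turn-based games and two-player concurrent games need every real number field, and they are complete for $\exists\R$ and, in the stopping case, for FIXP.

The main tool is Lemma~\ref{lem:decouple}, by which a shared deterministic graph exactly imitates a separate acyclic graph for each player. It preserves both the number of equilibria and the fields they generate, so it may be useful for transferring other exact results from normal-form games to games on graphs.

\end{document}
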